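\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\di}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\newtheorem*{definition}{Definition}

\title{Sharp rates for random coefficient regression with follow-up samples or one-sided restrictions on the intercept}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the linear random coefficient model with one regressor whose density decays like $|x|^{-\beta-2}$, $\beta>1$. Holzmann and Meister showed that the pointwise minimax squared error over a class of bounded, locally $\alpha$-H\"older coefficient densities has the slow order $n^{-2\alpha/((\alpha+2)(\beta+1))}$. We determine, up to constant factors, how far two kinds of additional information can improve this rate. First, let $m$ of the $n$ individuals be measured again, so that their coefficients become known exactly. We obtain the minimax rate for all $1\le m\le n$, both for randomly chosen individuals and for the best sequential selection rule. Over a wide range of $m$ it is a product of powers of $n$ and $m$, and polynomially faster than the rate of either sample alone. Second, we obtain the minimax rate under polynomial bounds on the two tails of the intercept. A known lower bound on the intercept, without any moment condition, removes the saturation of the rate for large $\alpha$, whereas bounded slopes do not. The rates can be attained without knowing $\beta$, given an upper bound on it.
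\end{abstract}

\section{Introduction}

Suppose that each of $n$ individuals responds to a scalar regressor with an intercept and a slope of its own,
\begin{equation}\label{eq:model}
Y_j=A_{0,j}+A_{1,j}X_j,\qquad j=1,\ldots,n.
\end{equation}
The vectors $A_j=(A_{0,j},A_{1,j})$ are i.i.d.\ with density $f_A$, and they are independent of the i.i.d.\ regressors $X_j$. We call the pairs $(X_j,Y_j)$ the cross-section. The aim is to estimate $f_A$ at a point $a=(a_0,a_1)$ under squared loss.

Nonparametric estimation in this model goes back to \cite{BH92} and \cite{BFH96}. Rates for regressors with Cauchy-type tails are given in \cite{HKM10}. The penalized likelihood estimator of \cite{DMR21} is analyzed under a source condition, which is verified there for designs of the same type. Regressors with limited support are treated in \cite{GG22}, under conditions on the tails of the slopes. Our starting point is the work of Holzmann and Meister \cite{HM20} on the following designs.

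\begin{ass}[Design density]\label{ass:design}
The $X_j$ have a density $f_X$ with $c_X\le (1+|x|)^{\beta+2}f_X(x)\le C_X$ for all $x\in\R$, where $\beta>1$ and $0<c_X\le C_X<\infty$.
\end{ass}

They prove that the minimax rate over a class of bounded, locally $\alpha$-H\"older densities is
\begin{equation}\label{eq:HM}
n^{-\frac{2\alpha}{(\alpha+2)(\beta+1)}}.
\end{equation}
This rate saturates: however large $\alpha$ is, it stays slower than $n^{-2/(\beta+1)}$. Since it is sharp, any improvement needs further information, and their lower bound suggests which kind. It uses densities that put most of their mass on a long, thin strip parallel to the intercept axis. Only the few largest regressors can resolve such a strip. But a few direct observations of $A_j$ would expose it, and a tail condition on the intercept would exclude it. We ask what becomes the obstruction once this strip is ruled out, and we answer with matching upper and lower bounds under Assumption \ref{ass:design}.

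Our first result concerns follow-up samples. If individual $j$ is measured a second time, with unchanged coefficients and a different regressor value, then $A_j$ is known. Let this be done for $m$ randomly chosen individuals. For $m\le n^{\alpha/(\alpha+\beta+1)}$ the minimax rate is \eqref{eq:HM} with $n$ replaced by
\[ n\cdot m^{(\beta-1)/2}. \]
Thus the follow-up multiplies the sample size, and for $\beta>3$ its exponent exceeds that of the cross-section. Two further regimes occur for larger $m$. We also find the minimax rate when the statistician may choose sequentially whom to follow up. No selection rule improves on the rate of random selection up to $m=n^{\alpha/(\alpha+\beta+1)}$. Beyond this point selection helps, and a rule which uses only the cross-section is rate-optimal.

Our second result is the minimax rate for the cross-section alone when the two tails of the intercept obey polynomial bounds of arbitrary orders. The saturation level depends only on the lighter tail. For example, under the sign restriction $A_0\ge0$ the rate at a point with $a_0>0$ is $n^{-2\alpha/(2\alpha+\beta+5/2)}$, which does not saturate. As in \cite{HM20}, our lower bounds require some constants in the definition of the class to be large enough.

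Several ingredients have precedents. The stretched perturbations and the use of Priestley--Chao weights \cite{PC72} in model \eqref{eq:model} come from \cite{HM20}. Our selection rule is an instance of Neyman's two-phase sampling \cite{N38}. That tail conditions can compensate for missing frequencies is known from deconvolution, see \cite{BG21}. Rates which beat those of both of two samples have recently been found in regression under distribution shift \cite{WCMM26,XZY26,Z26}. Coefficient distributions in panels, where all individuals are observed repeatedly, are studied in \cite{AB12,BP26}. We are not aware of earlier minimax results for either of the two problems above.

Section \ref{sec:est} constructs the estimators, and Section \ref{sec:bounds} states the risk bounds. Section \ref{sec:adapt} treats unknown $\beta$. All proofs are in Section \ref{sec:proofs}.

We write $A=(A_0,A_1)$ for a copy of the $A_j$ which is independent of the data, and $\psi_A$ for its characteristic function. Further, $g^{ft}(t)=\int e^{-itx}g(x)\di x$, $\theta_z=(\cos z,\sin z)$, and $|\cdot|$ is the Euclidean norm. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the kernel and on the parameters of the design and of the function class. They never depend on $n$, $m$, $f_A$ or the bandwidths.

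\section{The estimator}\label{sec:est}

We describe the estimator for $a=0$. In general, replace $Y_j$ by $Y_j-a_0-a_1X_j$ and $A_j$ by $A_j-a$.

\begin{ass}[Kernel]\label{ass:kernel}
The function $\phi:\R\to\R$ is infinitely differentiable and supported on $[-2,-1]$. It satisfies $\int\phi=1$ and $\int x^i\phi(x)\di x=0$ for $i=1,\ldots,J$, where $J\ge\max(\alpha,\beta)$ is an integer.
\end{ass}

A smooth bump times a suitable polynomial has these properties. The one-sided support matters only for Theorem \ref{T:tailup}. For bandwidths $0<h\le\ell$ put
\[ S_\ell=\frac1{\ell h}\,\E\big[\phi(A_0/\ell)\,\phi(A_1/h)\big]. \]
Then $S_h$ is an ordinary kernel approximation of $f_A(0)$. We lengthen the window step by step along the intercept axis: for $L=2^kh$ with $k\in\mathbb N_0$,
\begin{equation}\label{eq:tele}
S_h=\sum_{i=0}^{k-1}D_{2^ih}+S_L,\qquad D_\ell=S_\ell-S_{2\ell}.
\end{equation}
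The differences $D_\ell$ will be estimated from the cross-section. The additional information is used only for $S_L$.

Let $\eta(x)=\phi(x)-\phi(x/2)/2$, and define the real-valued function
\[ K(z,u)=\frac1{4\pi^2}\int_\R|t|\,\eta^{ft}(t\cos z)\,\phi^{ft}(t\sin z)\,e^{itu}\di t. \]
Fourier inversion in polar coordinates gives
\begin{equation}\label{eq:back}
\int_{-\pi/2}^{\pi/2}K(z,b\cdot\theta_z)\di z=\eta(b_0)\phi(b_1),\qquad b\in\R^2.
\end{equation}
We normalize the data separately at each scale $\ell$, by
\begin{equation}\label{eq:scale}
Z_j=\arctan(hX_j/\ell),\qquad U_j=\ell^{-1}Y_j\cos Z_j,\qquad B_j=(A_{0,j}/\ell,\,A_{1,j}/h).
\end{equation}
Then $U_j=B_j\cdot\theta_{Z_j}$, and $D_\ell=(\ell h)^{-1}\E[\eta(B_0)\phi(B_1)]$ for $B=(B_0,B_1)=(A_0/\ell,A_1/h)$. Let $Z_{(1)}<\dots<Z_{(n)}$ be the ordered angles and $U_{[j]}$ the corresponding responses, and put $Z_{(0)}=-\pi/2$ and $Z_{(n+1)}=\pi/2$. In view of \eqref{eq:back} we set
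\[ \hat D_\ell=\frac1{\ell h}\sum_{j=1}^nK\big(Z_{(j)},U_{[j]}\big)\big(Z_{(j+1)}-Z_{(j)}\big),\qquad
\hat f^{\,\rm cs}=\sum_{i=0}^{k-1}\hat D_{2^ih}. \]
The estimator $\hat f^{\,\rm cs}$ uses the cross-section only and ignores $S_L$.

\begin{definition}
A follow-up scheme of size $m$ selects distinct indices $j_1,\ldots,j_m\in\{1,\ldots,n\}$ and observes $A_{j_1},\ldots,A_{j_m}$. The index $j_i$ may be any measurable function of the cross-section, of $A_{j_1},\ldots,A_{j_{i-1}}$ and of an independent randomization. Random follow-up is the scheme $j_i=i$.
\end{definition}

Put $\Phi_j=(Lh)^{-1}\phi(A_{0,j}/L)\phi(A_{1,j}/h)$. Under random follow-up we use
\[ \hat f^{\,\rm ran}=\hat f^{\,\rm cs}+\hat S^{\rm ran},\qquad \hat S^{\rm ran}=\frac1m\sum_{j=1}^m\Phi_j. \]
To define the \emph{targeted scheme}, take \eqref{eq:scale} with $\ell=L$ and let
\[ \cJ=\{j:|Z_j|\ge\pi/4\},\qquad \cE=\{j\in\cJ:|U_j|\le3\}. \]
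The individuals in $\cE$ have a large regressor, $|X_j|\ge L/h$, and a small response. Note that $\Phi_j=0$ whenever $|U_j|>3$. We follow up the set $\cE'$ of the $\min(m,|\cE|)$ smallest indices in $\cE$, ignore any remaining follow-ups, and use
\[ \hat f^{\,\rm tar}=\hat f^{\,\rm cs}+\hat S^{\rm tar},\qquad
\hat S^{\rm tar}=\frac{|\cE|}{|\cJ|}\cdot\frac1{|\cE'|}\sum_{j\in\cE'}\Phi_j, \]
with $\hat S^{\rm tar}=0$ if $\cE$ is empty. In all three estimators, a prescribed value $L\ge h$ is rounded up to the form $2^kh$.

\section{Upper and lower risk bounds}\label{sec:bounds}

\begin{definition}
Fix $a\in\R^2$ and $\alpha,c_A,c_B,c_M,r_A>0$, and let $s$ be the largest integer smaller than $\alpha$. The class $\cG$ consists of the densities $f_A\le c_M$ which are $s$ times continuously differentiable on $\{b:|b-a|<r_A\}$ and satisfy
\[ |\partial f_A(b)-\partial f_A(a)|\le c_A|b-a|^{\alpha-s} \]
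on that disc, for every partial derivative $\partial$ of order $s$. The class $\cF$ consists of those $f_A\in\cG$ for which $\psi_A$ is weakly differentiable with
\begin{equation}\label{eq:fourier}
\int\operatorname*{ess\,sup}_{y}|\nabla\psi_A(x,y)|\di x\le c_B.
\end{equation}
\end{definition}

The class $\cF$ is that of \cite{HM20}. We prove the upper bounds over $\cG$ and the lower bounds over $\cF$, so \eqref{eq:fourier} has no influence on any of the rates.

\subsection{Follow-up samples}

Define
\begin{align*}
r_2(n,m)&=\min\Big\{\big(n\,m^{\frac{\beta-1}2}\big)^{-\frac{2\alpha}{(\alpha+2)(\beta+1)}},\ \big(n\,m^{\beta-\frac12}\big)^{-\frac{2\alpha}{(\alpha+1)(2\beta+1)+1}},\ m^{-\frac{2\alpha}{2\alpha+2}}\Big\},\\
r_1(n,m)&=\min\Big\{\big(n\,m^{\frac{\beta-1}2}\big)^{-\frac{2\alpha}{(\alpha+2)(\beta+1)}},\ \big(n\,m^{2\beta-1}\big)^{-\frac{\alpha}{(2\alpha+1)\beta+1}},\ m^{-\frac{2\alpha}{2\alpha+1}}\Big\}.
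\end{align*}
The last entry of $r_d=r_d(n,m)$ is the usual rate for density estimation in dimension $d$. The corresponding bandwidths are
\begin{equation}\label{eq:tuning}
h_d=r_d^{1/(2\alpha)},\qquad L_d=h_d^{-1}\min\big\{(mr_d)^{-1/2},(mr_d)^{-2/d}\big\},\qquad d=1,2.
\end{equation}

\begin{thm}\label{T:up}
Under Assumptions \ref{ass:design} and \ref{ass:kernel} the following bounds hold for all sufficiently large $n$ and all $1\le m\le n$.

(i) With $(h,L)=(h_2,L_2)$,
\[ \sup_{f_A\in\cG}\E\big|\hat f^{\,\rm ran}-f_A(a)\big|^2\lesssim r_2(n,m). \]

(ii) With $(h,L)=(h_1,L_1)$ if $m\le n^{(2\alpha+1)/(2\alpha+2)}$, and $h=L=n^{-1/(2\alpha+2)}$ otherwise,
\[ \sup_{f_A\in\cG}\E\big|\hat f^{\,\rm tar}-f_A(a)\big|^2\lesssim r_1(n,m)+n^{-\frac{2\alpha}{2\alpha+2}}. \]
\end{thm}

Neither bound can be improved, even if $f_X$ is known.

\begin{thm}\label{T:low}
Let Assumption \ref{ass:design} hold, and let $c_B$ and $c_M$ be sufficiently large. The following bounds hold for all $1\le m\le n$, where $\hat f$ ranges over all estimators based on the cross-section and the follow-up.

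(i) Under random follow-up of size $m$,
\[ \inf_{\hat f}\sup_{f_A\in\cF}\E\big|\hat f-f_A(a)\big|^2\gtrsim r_2(n,m). \]

(ii) With the first infimum taken over all follow-up schemes of size $m$,
\[ \inf_{\rm schemes}\ \inf_{\hat f}\sup_{f_A\in\cF}\E\big|\hat f-f_A(a)\big|^2\gtrsim r_1(n,m)+n^{-\frac{2\alpha}{2\alpha+2}}. \]
\end{thm}

For $m=1$ both rates have the order \eqref{eq:HM}. Now let $m=n^\nu$. As $\nu$ increases, the minimum in $r_d$ passes from the first entry to the second at $\nu=\alpha/(\alpha+\beta+1)$, and to the third at $\nu=(2\alpha+d)/(2\alpha+3)$. This has three consequences.
\begin{itemize}
\item For $0<\nu<(2\alpha+2)/(2\alpha+3)$, random follow-up gives a rate which is polynomially faster than both \eqref{eq:HM} and the rate $m^{-2\alpha/(2\alpha+2)}$ of $m$ direct observations.
\item Selecting the individuals improves the exponent if and only if $\alpha/(\alpha+\beta+1)<\nu<1$.
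\item With $n^{(2\alpha+1)/(2\alpha+2)}$ targeted follow-ups one attains the same rate as by observing all $n$ coefficient vectors, and no smaller order suffices.
\end{itemize}
The lower bounds also apply if the follow-up yields only a noisy version of $A_j$ with a known noise law, since such noise can be simulated. The upper bounds use exact observation.

\subsection{Restrictions on the intercept}

We return to the cross-section alone. For $T>0$ and $0\le q\le p\le\infty$ let $\cT$ be the set of densities with
\begin{equation}\label{eq:tails}
\Pb(A_0-a_0<-t)\le(T/t)^p,\qquad \Pb(A_0-a_0>t)\le(T/t)^q\qquad\text{for all }t>T.
\end{equation}
The exponent $0$ imposes no condition, and the exponent $\infty$ means that the probability is zero. Changing the sign of the $Y_j$ and of $a$ exchanges the two tails, so the order $q\le p$ is no restriction. With $1/\infty=0$, put
\[ \lambda=\frac{\alpha+1}{p+1},\qquad \sigma=\min\Big\{\frac1{q+1},\frac{1+\lambda}{q+2}\Big\},\qquad \gamma=2\alpha+3+(\beta-1)(1+\lambda)+\sigma. \]

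\begin{thm}\label{T:tailup}
Let Assumptions \ref{ass:design} and \ref{ass:kernel} hold, and take $h=n^{-1/\gamma}$ and $L=(T+1)h^{-\lambda}$. Then, for all sufficiently large $n$,
\[ \sup_{f_A\in\cG\cap\cT}\E\big|\hat f^{\,\rm cs}-f_A(a)\big|^2\lesssim n^{-2\alpha/\gamma}. \]
\end{thm}

\begin{thm}\label{T:taillow}
Let Assumption \ref{ass:design} hold, let $T\ge5r_A$, and let $c_B$ and $c_M$ be sufficiently large. Then, with $\hat f$ ranging over all estimators based on the cross-section,
\[ \inf_{\hat f}\sup_{f_A\in\cF\cap\cT}\E\big|\hat f-f_A(a)\big|^2\gtrsim n^{-2\alpha/\gamma}. \]
This bound and those of Theorem \ref{T:low} remain true if the class is restricted to densities with $|A_1-a_1|\le2r_A$ almost surely.
\end{thm}

For $p=q=0$ we have $\gamma=(\alpha+2)(\beta+1)$, so bounding the slope in this way leaves \eqref{eq:HM} unchanged. In contrast, every $p>0$ gives a polynomial gain. The sign restriction $A_0\ge0$ corresponds to $p=\infty$, $q=0$ and $T=a_0$, and gives $\gamma=2\alpha+\beta+5/2$. A bounded intercept gives $\gamma=2\alpha+\beta+2$. In general,
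\[ \lim_{\alpha\to\infty}\frac{2\alpha}{\gamma}=\frac{2}{2+(\beta-1)/(p+1)}. \]
Hence the saturation level depends only on the lighter tail, and saturation disappears exactly when $p=\infty$.

For illustration, let $\alpha=2$ and let $X_j$ have Student's distribution with four degrees of freedom, so that $\beta=3$.
\begin{center}
\begin{tabular}{ll}
\hline
Information in addition to the cross-section & Minimax rate\\
\hline
none \cite{HM20} & $n^{-1/4}$\\
$\sqrt n$ random follow-ups (alone they give $n^{-1/3}$) & $n^{-9/22}$\\
$\sqrt n$ optimally selected follow-ups & $n^{-7/16}$\\
intercept tails of order $p=q=2$ & $n^{-6/17}$\\
intercept bounded below & $n^{-8/19}$\\
intercept bounded & $n^{-4/9}$\\
\hline
\end{tabular}
\end{center}

\section{Adaptation}\label{sec:adapt}

For a given kernel, the estimators depend on $f_X$ only through the value of $\beta$ in the bandwidths. To estimate it, let $\xi$ be the $\lceil\sqrt n\rceil$-th largest of the $|X_j|$ with $j>n'=\lceil n/2\rceil$. Let $\hat\beta$ be the point of $[1,J]$ closest to $(\log n)/(2\log\xi)-1$, with $\hat\beta=J$ if $\xi\le1$.

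\begin{prop}\label{P:adapt}
Let Assumptions \ref{ass:design} and \ref{ass:kernel} hold, where $\beta\in(1,J]$ is unknown. Compute the estimators of Theorems \ref{T:up} and \ref{T:tailup} from the first $n'$ individuals, with $(n,m,\beta)$ replaced by $(n',\min(m,n'),\hat\beta)$, and truncate them to $[0,n]$. Then the risk bounds of both theorems continue to hold.
\end{prop}

Here $\alpha$ is still assumed known, as are $p$, $q$ and $T$ in the case of Theorem \ref{T:tailup}. We do not study adaptation to these parameters.

\section{Proofs}\label{sec:proofs}

We take $a=0$. For $0<h\le L$ we use the abbreviations
\begin{equation}\label{eq:notation}
\delta=h/L,\qquad N=n\delta^{\beta+1},\qquad \rho=\sqrt{Lh},\qquad \bar\rho=\min(\rho,1),\qquad \mu=h^\alpha\rho^2.
\end{equation}
A subscript $\ell$ indicates that $L$ is replaced by $\ell$. Up to constants, $N$ is the expected number of regressors with $|X_j|\ge L/h$, and $\mu$ is the mass of a bump of height $h^\alpha$ on an $L\times h$ rectangle. Rounding $L$ changes these quantities by bounded factors only.

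\subsection{Proofs of the upper bounds in Section \ref{sec:bounds}}

\begin{lem}\label{L:cs}
Let $f_A\in\cG$, $h\le\min(1,r_A/3)$ and $L=2^kh$. Then
\[ \E\big|\hat f^{\,\rm cs}+S_L-f_A(0)\big|^2\lesssim h^{2\alpha}\Big\{1+\ind(L>h)\Big(\frac v{N\mu^2}+\frac1{(N\mu)^2}\Big)\Big\}, \]
where one may take $v=\bar\rho$ or, for any $R\ge1$, $v=Rh+\min(1,L/R)\,\Pb(|A_0|>R)$. The implied constant does not depend on $R$.
\end{lem}

\begin{proof}
Taylor's formula and the moment conditions on $\phi$ give $|S_h-f_A(0)|\lesssim h^\alpha$. By \eqref{eq:tele} it remains to bound the errors $\hat D_\ell-D_\ell$.

\emph{Step 1: the kernel.} We have $\eta^{ft}(t)=\phi^{ft}(t)-\phi^{ft}(2t)$ and $\phi^{ft}(t)=1+O(t^{J+1})$. Hence $\eta^{ft}(x)\phi^{ft}(y)=x^{J+1}\Psi(x,y)$ for a Schwartz function $\Psi$ on $\R^2$, and
\[ K(z,u)=\frac{\cos^{J+1}z}{4\pi^2}\int|t|\,t^{J+1}\Psi(t\theta_z)e^{itu}\di t. \]
The function $|t|t^{J+1}$ is twice continuously differentiable. Differentiating under the integral and integrating by parts twice, we obtain
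\[ |K|+|\partial_zK|+|\partial_uK|\lesssim\cos^Jz\,(1+|u|)^{-2},\qquad |z|\le\pi/2. \]
Thus $F_b(z)=K(z,b\cdot\theta_z)$ vanishes at $z=-\pi/2$ and satisfies
\begin{equation}\label{eq:Fb}
|F_b(z)|+\frac{|F_b'(z)|}{1+|b|}\lesssim\frac{\cos^Jz}{(1+|b\cdot\theta_z|)^2}.
\end{equation}
We shall also use
\begin{equation}\label{eq:angle}
\int_{-\pi/2}^{\pi/2}\frac{\di z}{(1+|b\cdot\theta_z|)^2}=2\int_0^{\pi/2}\frac{\di z}{(1+|b|\sin z)^2}\lesssim\frac1{1+|b|}.
\end{equation}

\emph{Step 2: one scale.} Fix $\ell$. For $j=0,\ldots,n$ let $C_j=[Z_{(j)},Z_{(j+1)})$, let $\Delta_j$ be its length, and put $\Delta(z)=\Delta_j$ for $z\in C_j$. The quadrature errors $e_j(b)=\Delta_jF_b(Z_{(j)})-\int_{C_j}F_b$ satisfy
\[ \sum_{j=0}^n|e_j(b)|\le Q_b:=\int_{-\pi/2}^{\pi/2}|F_b'(z)|\Delta(z)\di z. \]
Given the regressors, the reordered $B_j$ are independent copies of $B$. Write $\E_B$ for the expectation over $B$ alone. By \eqref{eq:back}, the conditional bias of $\ell h\hat D_\ell$ is at most $\E_BQ_B$ in absolute value. Its conditional variance is at most
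\[ \E_B\sum_j\Delta_j^2F_B(Z_{(j)})^2\le2\,\E_BQ_B^2+2\,\E_B\int F_B(z)^2\Delta(z)\di z, \]
by the Cauchy--Schwarz inequality on each $C_j$.

We now average over the regressors, using Lemma \ref{L:spacings} below and $J\ge\beta$. Minkowski's inequality, \eqref{eq:Fb} and \eqref{eq:angle} give, uniformly in $b$,
\[ (\E Q_b^2)^{1/2}\lesssim\int\frac{|F_b'(z)|}{N_\ell\cos^\beta z}\di z\lesssim\frac1{N_\ell},\qquad
\E\int F_b^2\Delta\lesssim\frac1{N_\ell}\int\frac{\delta_\ell+|\sin z|}{(1+|b\cdot\theta_z|)^4}\di z+\frac1{N_\ell^2}. \]
Moreover,
\[ (1+|b|)|\sin z|\le1+2|b_0|+|b\cdot\theta_z|\le2(1+|b_0|)(1+|b\cdot\theta_z|). \]
Applying \eqref{eq:angle} once more, we arrive at
\begin{equation}\label{eq:onescale}
\E|\hat D_\ell-D_\ell|^2\lesssim\frac1{(\ell h)^2}\Big(\frac{V_\ell}{N_\ell}+\frac1{N_\ell^2}\Big),\qquad
V_\ell=\E\frac{\delta_\ell}{1+|B|}+\E\frac{1+|B_0|}{(1+|B|)^2}.
\end{equation}

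\emph{Step 3: the bound $V_\ell\lesssim v$ for $h\le\ell\le L$.} The density of $B$ is at most $c_M\rho_\ell^2$. Splitting at $|B|=1/\rho_\ell$ gives
\begin{equation}\label{eq:potential}
\E(1+|B|)^{-1}\le\min\{1,(1+2\pi c_M)\rho_\ell\}\lesssim\bar\rho_\ell.
\end{equation}
Hence $V_\ell\lesssim\bar\rho_\ell\le\bar\rho$, which settles the first choice of $v$.

For the second choice, note that the first term of $V_\ell$ is $\lesssim\delta_\ell\rho_\ell\le h\le Rh$. The integral of $(1+|b_0|)(1+|b|)^{-2}$ over $b_1\in\R$ is bounded uniformly in $b_0$. So the event $\{|A_0|\le R\}$ contributes at most a constant times $\ell h\cdot R/\ell=Rh$ to the second term. On the complementary event the integrand is at most $(1+|B_0|)^{-1}\le\min(1,L/R)$.

\emph{Step 4: summation.} As functions of $\ell$, the quantities $(\ell h)^{-1}N_\ell^{-1/2}$ and $(\ell h)^{-1}N_\ell^{-1}$ are proportional to $\ell^{(\beta-1)/2}$ and $\ell^\beta$. Since $\beta>1$, their sums over $\ell=h,2h,\ldots,L/2$ are bounded by constant multiples of their values at $L$. The lemma follows from \eqref{eq:onescale}, Minkowski's inequality and $(Lh)^{-2}=h^{2\alpha}/\mu^2$.
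\end{proof}

\begin{lem}\label{L:follow}
For $f_A\in\cG$ and $0<h\le L$,
\[ \E|\hat S^{\rm ran}-S_L|^2\lesssim h^{2\alpha}\frac{\bar\rho^2}{m\mu^2},\qquad
\E|\hat S^{\rm tar}-S_L|^2\lesssim h^{2\alpha}\Big(\frac{\bar\rho^3}{m\mu^2}+\frac{\bar\rho^2}{N\mu^2}\Big). \]
\end{lem}

\begin{proof}
We have $\E\Phi_1=S_L$ and $\Pb(\Phi_1\ne0)\le\min(1,c_M\rho^2)$. Therefore $\E\Phi_1^2\lesssim\rho^{-4}\bar\rho^2=h^{2\alpha}\bar\rho^2/\mu^2$, which proves the first bound.

For the second bound take $\ell=L$ in \eqref{eq:scale}. By \eqref{eq:fZ} below, $\Pb(1\in\cJ)\asymp\delta^{\beta+1}$, and the conditional density of $Z_1$ given $1\in\cJ$ is bounded by a constant. With \eqref{eq:angle} and \eqref{eq:potential} this gives
\[ \tau:=\Pb(1\in\cE\mid1\in\cJ)\lesssim\E\int_{-\pi/2}^{\pi/2}\ind(|B\cdot\theta_z|\le3)\di z\lesssim\bar\rho. \]
Recall that $\Phi_j$ is independent of $\cJ$ and vanishes for $j\in\cJ\setminus\cE$. If $\tau=0$, then $\Phi_1=0$ a.s., and there is nothing to prove. Otherwise, given $\cJ$ and $\cE$, the $\Phi_j$ with $j\in\cE$ are i.i.d.\ with mean $S_L/\tau$ and second moment $\E\Phi_1^2/\tau$. In particular $S_L^2\le\tau\,\E\Phi_1^2$.

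Given a nonempty $\cJ$, the number $|\cE|$ is binomial with parameters $|\cJ|$ and $\tau$. Hence $\hat S^{\rm tar}$ is conditionally unbiased. Since $|\cE|^2/|\cE'|\le|\cE|+|\cE|^2/m$, its conditional variance is at most
\[ \frac{\E\Phi_1^2}{\tau|\cJ|^2}\Big(2|\cJ|\tau+\frac{|\cJ|^2\tau^2}m\Big)+\frac{S_L^2}{\tau|\cJ|}\le\E\Phi_1^2\cdot\Big(\frac6{|\cJ|+1}+\frac\tau m\Big). \]
If $\cJ$ is empty, the squared error $S_L^2$ is also bounded by the right-hand side. Finally, $|\cJ|$ is binomial, so $\E(|\cJ|+1)^{-1}\le1/(n\Pb(1\in\cJ))\lesssim1/N$.
\end{proof}

The next lemma is used for both the upper and the lower bounds.

\begin{lem}\label{L:tuning}
Let $1\le m\le n$, $d\in\{1,2\}$ and $(h,L)=(h_d,L_d)$. Then $h\le\min(1,L)$, $\mu\le\bar\rho$, and
\[ \frac{m\mu^2}{\bar\rho^{\,4-d}}=1,\qquad \frac{N\mu^2}{\bar\rho}\le1. \]
The last relation is an equality unless $L=h=m^{-1/(2\alpha+d)}$.
\end{lem}

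\begin{proof}
Put $x=mh^{2\alpha}$. By \eqref{eq:tuning}, $\rho=x^{-1/4}\ge1$ if $x\le1$, and $\rho=x^{-1/d}\le1$ if $x\ge1$. In both cases $m\mu^2=x\rho^4=\bar\rho^{\,4-d}$, which also gives $\mu\le\bar\rho$. From $h\le m^{-1/(2\alpha+d)}\le1$ we get $x\le h^{-d}$. Hence $\rho\ge h$, that is, $L\ge h$, with equality if $h=m^{-1/(2\alpha+d)}$.

Since $\delta=h^2/\rho^2$ and $(2\beta-1)/d\ge(\beta-1)/2$, the two cases give
\begin{align*}
\frac{N\mu^2}{\bar\rho}&=nh^{2\alpha+2\beta+2}\,\frac{\rho^{2-2\beta}}{\bar\rho}=nh^{2\alpha+2\beta+2}\max\big\{x^{\frac{\beta-1}2},x^{\frac{2\beta-1}d}\big\}\\
&=\max\Big\{nm^{\frac{\beta-1}2}h^{(\alpha+2)(\beta+1)},\ nm^{\frac{2\beta-1}d}h^{2\alpha+2\beta+2+2\alpha(2\beta-1)/d}\Big\}.
\end{align*}
The last exponent of $h$ equals $(\alpha+1)(2\beta+1)+1$ for $d=2$, and $2(2\alpha+1)\beta+2$ for $d=1$. Both terms increase with $h$. They equal one when $h^{2\alpha}$ is the first and the second entry of $r_d$, respectively. So the maximum is at most one, and it equals one unless $r_d$ is given by its third entry.
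\end{proof}

\begin{proof}[Proof of Theorem \ref{T:up}]
All the bandwidths $h$ tend to zero as $n\to\infty$, uniformly in $m$, so Lemma \ref{L:cs} applies. Let $(h,L)=(h_d,L_d)$. If $L>h$, Lemma \ref{L:tuning} gives $N\mu^2=\bar\rho$ and $N\mu=\bar\rho/\mu\ge1$. Thus Lemma \ref{L:cs} with $v=\bar\rho$ yields
\[ \E\big|\hat f^{\,\rm cs}+S_L-f_A(0)\big|^2\lesssim h^{2\alpha}, \]
and the same holds if $L=h$. For $d=2$ we have $m\mu^2=\bar\rho^2$, and (i) follows from Lemma \ref{L:follow}.

For (ii) suppose first that $m\le n^{(2\alpha+1)/(2\alpha+2)}$. Here $m\mu^2=\bar\rho^3$, so only the term $\bar\rho^2/(N\mu^2)$ in Lemma \ref{L:follow} needs attention. If $N\mu^2=\bar\rho$, it is at most one. Otherwise $L=h=m^{-1/(2\alpha+1)}$, and it equals $1/(nh^{2\alpha+2})\le1$. For larger $m$ we have $L=h=n^{-1/(2\alpha+2)}$. The two terms in Lemma \ref{L:follow} are then $1/(mh^{2\alpha+1})\le1$ and $1/(nh^{2\alpha+2})=1$. In all cases the risk is $\lesssim h^{2\alpha}$.
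\end{proof}

\begin{proof}[Proof of Theorem \ref{T:tailup}]
Since $\phi$ is supported on $[-2,-1]$, we have $|S_L|\lesssim(Lh)^{-1}\Pb(A_0\le-L)$. As $L>T$, this is zero for $p=\infty$, and it is $\lesssim h^{-1}L^{-p-1}\lesssim h^\alpha$ for $p<\infty$.

Apply Lemma \ref{L:cs} with $R=(T+1)h^{-\sigma}$. For $q=\infty$ we get $v=Rh$. For $q<\infty$ we get
\[ v\lesssim Rh+\min(R^{-q},LR^{-q-1})\lesssim Rh \]
by the definition of $\sigma$. The definition of $\gamma$ gives
\begin{equation}\label{eq:gamma}
\frac{N\mu^2}{Rh}\asymp n\,h^{(1+\lambda)(\beta+1)+2(\alpha+1-\lambda)+\sigma-1}=nh^\gamma=1.
\end{equation}
Finally, $q\le p$ and $\lambda\ge1/(p+1)$ imply $\sigma\ge1/(p+1)$, and therefore $\lambda\le\alpha+\sigma$. Hence $N\mu\asymp Rh/\mu\asymp h^{\lambda-\alpha-\sigma}\ge1$. The risk is thus $\lesssim h^{2\alpha}$.
\end{proof}

\subsection{Proofs of the lower bounds in Section \ref{sec:bounds}}

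We use the two-point bound from \cite[Section 2.2 and Theorem 2.2]{T09}. If the laws $P_0,P_1$ of the data under $f_0,f_1$ have Kullback--Leibler divergence $\mathrm{KL}=\mathrm{KL}(P_1,P_0)$, then every estimator satisfies
\begin{equation}\label{eq:twopoint}
\max_{i=0,1}\E_{f_i}|\hat f-f_i(0)|^2\ge\tfrac1{16}\,e^{-\mathrm{KL}}\,|f_1(0)-f_0(0)|^2.
\end{equation}
We also use that $\mathrm{KL}$ is at most the $\chi^2$-divergence.

The hypotheses are constructed for $a=0$ and $r_A=1$. In general one takes $r_A^{-2}f_i((\cdot-a)/r_A)$, which transforms the data bijectively. They differ by a bump on an $L\times h$ rectangle. The main point is the choice of the background $f_0$, which must hide the bump along the lines that cross it.

Fix an even, infinitely differentiable function $\zeta$ which is nonincreasing on $[0,\infty)$ and satisfies $\ind_{[-1,1]}\le\zeta\le\ind_{[-2,2]}$. Fix an integer $I\ge4(\alpha+\beta+1)$, and put
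\[ \Gamma=\frac{\partial^I\Gamma_0}{\partial b_1^I},\qquad \Gamma_0(b)=b_1^I\,\zeta(4b_0)\,\zeta(4b_1). \]
Then $\Gamma$ is supported on $[-\frac12,\frac12]^2$, and $\Gamma(0)=I!$. Given a function $W$, set
\begin{equation}\label{eq:hyp}
f_0=W\Big/\!\int W,\qquad f_1(b)=f_0(b)+\varepsilon h^\alpha\,\Gamma(b_0/L,b_1/h).
\end{equation}

\begin{lem}\label{L:hyp}
Let $h\le\min(1,L)$ and $\mu\le1$. Suppose that
\begin{itemize}
\item[(a)] $0\le W\le2$, $\int W\le32$, $W=1$ on $[-1,1]^2$, and $W\ge h^\alpha/8$ on $[-L,L]\times[-h,h]$;
\item[(b)] $W$ is a sum of at most four terms $\zeta(b_0/t-x_0)\,u(b_1)$, in each of which $t>0$, $x_0\in\{0,3\}$, $u$ is supported on $[-2,2]$, and $(1+t)\|u\|_1\le8$.
\end{itemize}
If the constant $\varepsilon>0$ is small enough and $c_B,c_M$ are large enough, independently of $h$, $L$ and $W$, then $|f_1-f_0|\le f_0/2$ and both hypotheses belong to $\cF$. They vanish for $|b_1|>2$.
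\end{lem}

\begin{proof}
By (a), $f_0\le1/2$ everywhere, and $f_0\ge h^\alpha/256$ on the support of $f_1-f_0$. So $|f_1-f_0|\le f_0/2$ for small $\varepsilon$. Since $\int\Gamma=0$, both functions are densities bounded by one.

The density $f_0$ is constant on the unit disc. As $L\ge h$, every derivative of $f_1-f_0$ of order $s$ changes between $0$ and $b$ by at most a constant times
\[ \varepsilon h^{\alpha-s}\min(1,|b|/h)\le\varepsilon|b|^{\alpha-s}. \]
This gives the H\"older condition for small $\varepsilon$.

Consider a product $\omega(b_0/t)u(b_1)$, where $\omega$ is smooth and compactly supported and $u$ is supported on $[-2,2]$. Its Fourier transform is $G(x,y)=t\,\omega^{ft}(tx)u^{ft}(y)$, and $|u^{ft}|+|(u^{ft})'|\le3\|u\|_1$. Therefore
\[ \int\sup_y\big(|G(x,y)|+|\nabla G(x,y)|\big)\di x\le C_\omega(1+t)\|u\|_1. \]
The right-hand side is bounded for the terms in (b). It is also bounded for $f_1-f_0$, since $(1+L)h^{\alpha+1}\le1+\mu\le2$. This proves \eqref{eq:fourier}. Because $|G|$ is included in the bound, \eqref{eq:fourier} also holds after the passage to general $a$ and $r_A$.
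\end{proof}

By \eqref{eq:twopoint}, the risk is $\gtrsim h^{2\alpha}$ as soon as $\mathrm{KL}\lesssim1$. We compute in the coordinates \eqref{eq:scale} with $\ell=L$. Under $f_i$ the vector $B_j$ has the density $g_i(b)=Lh\,f_i(Lb_0,hb_1)$, and
\[ g_1-g_0=\varepsilon\mu\Gamma. \]
Let $\cR g(z,u)$ be the integral of $g$ over the line $\{b:b\cdot\theta_z=u\}$ with respect to length. Then $\cR g_i(z,\cdot)$ is the conditional density of $U_j$ given $Z_j=z$. The law of $Z_j$ does not depend on $i$. Hence the divergence $\mathrm{KL}_{\rm cs}$ of the cross-section satisfies
\begin{equation}\label{eq:KLcs}
\mathrm{KL}_{\rm cs}\le n\,\E\,\Lambda(Z_1),\qquad \Lambda(z)=\varepsilon^2\mu^2\int\frac{\cR\Gamma(z,u)^2}{\cR g_0(z,u)}\di u,
\end{equation}
where $0/0=0$. From $\cR\Gamma=\sin^Iz\cdot\partial_u^I\cR\Gamma_0$ we obtain
\begin{equation}\label{eq:RGamma}
|\cR\Gamma(z,u)|\lesssim|\sin z|^I\,\ind(|u|\le1).
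\end{equation}
Since $I/2>\beta+1$, Assumption \ref{ass:design} gives
\begin{equation}\label{eq:sinmoment}
\E|\sin Z_1|^{I/2}\le\E\min(1,\delta|X_1|)^{I/2}\lesssim\delta^{\beta+1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:low}]
Let $h\le\min(1,L)$ and $\mu\le1$. Put
\[ R=L/\bar\rho,\qquad w=h/\bar\rho,\qquad H=\bar\rho^2/\rho^2. \]
If $\rho\le1$, then $(R,w,H)=(\delta^{-1/2},\delta^{1/2},1)$. If $\rho\ge1$, then $(R,w,H)=(L,h,\rho^{-2})$. In both cases $R\ge\max(1,L)$, $h\le w\le1$, $h^\alpha\le H\le1$ and $HRw=1$. We choose
\[ W(b)=\zeta(b_0)\zeta(b_1)+H\,\big\{\zeta(b_0/R)-\zeta(b_0)\big\}\,\zeta(b_1/w). \]
Both summands are nonnegative and have integral at most $16$, and the second vanishes for $|b_0|\le1$. Moreover $W(b)\ge H\zeta(b_0/R)\zeta(b_1/w)$. The conditions of Lemma \ref{L:hyp} follow, and
\begin{equation}\label{eq:g0}
g_0\ge\bar\rho^2/32\quad\text{on }[-1/\bar\rho,1/\bar\rho]^2.
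\end{equation}
A segment of length $1/\bar\rho$ centered at a point of $[-\frac12,\frac12]^2$ lies in this square. Therefore
\begin{equation}\label{eq:Rg0}
\cR g_0\ge\bar\rho/32\quad\text{for every line that meets the support of }\Gamma.
\end{equation}
From \eqref{eq:KLcs}--\eqref{eq:sinmoment} and \eqref{eq:Rg0} we conclude that $\mathrm{KL}_{\rm cs}\lesssim N\mu^2/\bar\rho$.

\emph{Random follow-up.} The data are equivalent to the independent pairs $(X_j,B_j)$, $j\le m$, and $(X_j,Y_j)$, $j>m$. By \eqref{eq:g0}, $\int(g_1-g_0)^2/g_0\lesssim\mu^2/\bar\rho^2$. Thus
\begin{equation}\label{eq:KLran}
\mathrm{KL}\lesssim\frac{N\mu^2}{\bar\rho}+\frac{m\mu^2}{\bar\rho^2}.
\end{equation}
By Lemma \ref{L:tuning}, the choice $(h,L)=(h_2,L_2)$ is admissible and makes this bounded. This proves (i).

\emph{Arbitrary schemes.} Under $f_i$ and given the cross-section, the $B_j$ are independent. The vector $B_j$ lies on the line $\{b:b\cdot\theta_{Z_j}=U_j\}$, where it has the density $g_i/\cR g_i(Z_j,U_j)$ with respect to length. Each selected index is a function of the randomization and of quantities already observed. By induction, the vectors not yet revealed therefore keep this conditional law at every stage of the scheme. The chain rule for the Kullback--Leibler divergence gives
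\[ \mathrm{KL}\le\mathrm{KL}_{\rm cs}+m\,\sup\chi^2\big(g_1/G_1,\;g_0/G_0\big). \]
Here the supremum is over all lines with $G_0>0$, and $G_i$ is the integral of $g_i$ over the line.

If the line misses the support of $\Gamma$, the two conditional laws coincide. Otherwise, with integrals taken along the line,
\[ \chi^2\big(g_1/G_1,\,g_0/G_0\big)=\frac{G_0}{G_1^2}\int\frac{(g_1-g_0)^2}{g_0}-\frac{(G_1-G_0)^2}{G_1^2}\le\frac4{G_0}\int\frac{(g_1-g_0)^2}{g_0}\lesssim\frac{\mu^2}{\bar\rho^3}, \]
where we used $G_1\ge G_0/2$, \eqref{eq:g0} and \eqref{eq:Rg0}. So, uniformly over all schemes,
\[ \mathrm{KL}\lesssim\frac{N\mu^2}{\bar\rho}+\frac{m\mu^2}{\bar\rho^3}. \]
With $(h,L)=(h_1,L_1)$, Lemma \ref{L:tuning} yields the lower bound $r_1(n,m)$.

Finally, every scheme can be simulated from the complete data $(X_j,A_j)$, $j\le n$, to which \eqref{eq:KLran} applies with $m=n$. For $h=L=n^{-1/(2\alpha+2)}$ its right-hand side is $nh^{2\alpha+3}+nh^{2\alpha+2}\le2$. This gives the lower bound $n^{-2\alpha/(2\alpha+2)}$ and completes the proof of (ii).
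\end{proof}

\begin{proof}[Proof of Theorem \ref{T:taillow}]
Let
\[ h=n^{-1/\gamma},\qquad L=h^{-\lambda},\qquad R=h^{-\sigma},\qquad w=h\max(1,R/L). \]
Then $L,R\ge1$ and $Rh\le1$. Since $\sigma\le(1+\lambda)/2$, we have $R\le\sqrt{L/h}$, and hence $w\le\sqrt h$. The definitions of $\lambda$ and $\sigma$ give
\begin{equation}\label{eq:masses}
\mu=L^{-p}\quad\text{if }p<\infty,\qquad Rw=\max(Rh,R^2h/L)\le R^{-q}\quad\text{if }q<\infty.
\end{equation}
For $p=\infty$ we have $L=1$, and for $q=\infty$ we have $R=L=1$. In all cases $\mu\le1$ and $Rw\le1$. We choose
\[ W(b)=\zeta(b_0)\zeta(b_1)+\frac{h^\alpha}8\big\{\zeta(b_0/L)-\zeta(b_0)\big\}\zeta(b_1/h)+\frac18\,\zeta(b_0/R-3)\,\frac{\zeta(b_1)}{1+b_1^2/w^2}. \]
The second term carries the perturbation. The third term lies on the side of the heavier tail, in $R\le b_0\le5R$, and serves to hide it. These two terms are nonnegative, vanish for $|b_0|\le1$, and have integrals at most $2\mu$ and $2Rw$. The conditions of Lemma \ref{L:hyp} are satisfied.

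\emph{The tail conditions.} Since $\int\Gamma(b)\di b_1=0$, the intercept has the same law under $f_0$ and $f_1$. Let $t>5$, and recall that $\int W\ge4$. The first term of $W$ does not contribute to \eqref{eq:tails}. The second contributes only if $t<2L$, which forces $p<\infty$. By \eqref{eq:masses} it then adds at most $\mu/4\le(2/t)^p/4$ to each tail. The third contributes only to the right tail, and only if $t<5R$, which forces $q<\infty$. It then adds at most $Rw/2\le(5/t)^q/2$. As $q\le p$, both hypotheses lie in $\cT$ whenever $T\ge5$.

\emph{The divergence.} Suppose first that $|\sin z|\ge5w$, and let $|u|\le1$. The part of the line $\{b\cdot\theta_z=u\}$ with $2R/L\le b_0\le4R/L$ has length at least $2R/L$. On this part,
\[ h|b_1|\le\frac{h(1+4R/L)}{|\sin z|}\le\frac{5w}{|\sin z|}\le1, \]
so the third term of $W$ gives $g_0\gtrsim Lh\sin^2z$. Hence $\cR g_0(z,u)\gtrsim Rh\sin^2z$, and \eqref{eq:RGamma} yields
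\[ \Lambda(z)\lesssim\frac{\mu^2}{Rh}|\sin z|^{2I-2}\le\frac{\mu^2}{Rh}|\sin z|^{I/2}. \]
Now let $|\sin z|<5w$. From $|g_1-g_0|\le g_0$ we get $\varepsilon\mu|\cR\Gamma|\le\cR g_0$. Together with \eqref{eq:RGamma}, this shows that
\[ \Lambda(z)\lesssim\mu|\sin z|^I\lesssim\mu\,w^{I/2}|\sin z|^{I/2}\le\frac{\mu^2}{Rh}|\sin z|^{I/2}, \]
because $w^{I/2}\le h^{I/4}\le h^{\alpha+1}\le\mu\le\mu/(Rh)$. By \eqref{eq:KLcs}, \eqref{eq:sinmoment} and the computation in \eqref{eq:gamma},
\[ \mathrm{KL}_{\rm cs}\lesssim N\mu^2/(Rh)=1. \]
Now \eqref{eq:twopoint} gives the lower bound $h^{2\alpha}=n^{-2\alpha/\gamma}$. The statement on bounded slopes holds because all hypotheses in this proof and the previous one vanish for $|b_1|>2$.
\end{proof}

\subsection{Proofs for Section \ref{sec:adapt}}

\begin{proof}[Proof of Proposition \ref{P:adapt}]
We have $\Pb(|X_1|>t)\asymp t^{-\beta-1}$ for $t\ge1$. Apply Chernoff's bound to the numbers of exceedances of $C^{\pm1}n^{1/(2\beta+2)}$, where $C$ is a large constant. It shows that $\xi\asymp n^{1/(2\beta+2)}$, and hence $|\hat\beta-\beta|\lesssim1/\log n$, outside an event of probability at most $2e^{-c\sqrt n}$ for some $c>0$. Owing to the truncation, this event adds at most $2(n+c_M)^2e^{-c\sqrt n}$ to the risk, which is negligible.

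Off this event, condition on the $X_j$ with $j>n'$. The bandwidths are then deterministic, and Lemmas \ref{L:cs} and \ref{L:follow} apply to the first $n'$ individuals with the true $\beta$. Lemma \ref{L:tuning} and the relations between the bandwidths in the proofs of Theorems \ref{T:up} and \ref{T:tailup} are algebraic. They hold, with uniform constants, for every value of the tail parameter in $[1,J]$. In particular they hold with $n'\delta^{\hat\beta+1}$ in place of $N=n'\delta^{\beta+1}$.

Since $1\le1/\delta\lesssim h^{-\alpha-2}\le n^{\alpha+2}$, these two quantities have the same order. The conditional risk is therefore $\lesssim h^{2\alpha}$, and truncation does not increase it once $n\ge c_M$. The exponents of $n$ and $m$ in the formulas for $h$ are Lipschitz functions of $\beta\in[1,J]$, and $m\le n$. So $h^{2\alpha}$ is bounded by a constant multiple of the asserted rate.
\end{proof}

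\subsection{Spacings}

At scale $\ell\ge h$ the angle $Z_j=\arctan(\delta_\ell X_j)$ has the density
\begin{equation}\label{eq:fZ}
f_Z(z)=\frac{f_X(\delta_\ell^{-1}\tan z)}{\delta_\ell\cos^2z}\asymp\frac{\delta_\ell^{\beta+1}\cos^\beta z}{(\delta_\ell\cos z+|\sin z|)^{\beta+2}}\gtrsim\frac{\delta_\ell^{\beta+1}\cos^\beta z}{\delta_\ell+|\sin z|},\qquad|z|<\frac\pi2.
\end{equation}
Recall that $\Delta(z)$ is the length of the interval $[Z_{(j)},Z_{(j+1)})$, $0\le j\le n$, which contains $z$.

\begin{lem}\label{L:spacings}
Under Assumption \ref{ass:design}, for $|z|<\pi/2$ and $M=N_\ell\cos^\beta z$,
\[ \E\Delta(z)\lesssim\frac{\delta_\ell+|\sin z|}M+\frac1{M^2},\qquad \E\Delta(z)^2\lesssim\frac1{M^2}. \]
\end{lem}

\begin{proof}
Put $\kappa=\delta_\ell+|\sin z|\le2$. If $\Delta(z)>2t$, then one of the intervals $(z-t,z)$ and $(z,z+t)$ lies in $[-\pi/2,\pi/2]$ and contains no $Z_j$. Consider either of them, provided that it lies in $[-\pi/2,\pi/2]$. For $y$ in the half adjacent to $z$ we have $\cos y\ge\frac12\cos z$, by concavity of the cosine, and $\delta_\ell+|\sin y|\le\kappa+t$. By \eqref{eq:fZ}, the interval has probability at least $2cMt/(n(\kappa+t))$ for a constant $c>0$. Consequently,
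\[ \Pb(\Delta(z)>2t)\le2\exp\Big(-\frac{2cMt}{\kappa+t}\Big)\le2e^{-cMt/\kappa}+2e^{-cM}. \]
Since $\Delta(z)\le\pi$, integration over $t$ gives $\E\Delta(z)^i\lesssim(\kappa/M)^i+e^{-cM}$ for $i=1,2$. Both claims follow from $e^{-cM}\lesssim M^{-2}$.
\end{proof}

\end{document}
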